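# A Double Counting Proof of the Multinomial NML Recurrence

Claude

*Autonomous unpublished manuscript*

Exact computation of the normalized maximum likelihood (NML) distribution for discrete data relies on a three-term recurrence for the multinomial normalizing sum. The usual proof of this recurrence goes through generating functions and Cayley's tree function. In this paper, we prove it for all sample sizes and alphabet sizes by counting maps of a finite set into itself. Apart from the sum and product rules, the only counting fact used is that a set of $s$ elements has $s!$ permutations and $s!$ orderings. We also give brief derivations of the recursions for naive Bayes models and Bayesian forests.

## 1. INTRODUCTION

The *minimum description length* principle compares model classes by the code lengths they give to the observed data. In its modern form [1], the code length comes from the *normalized maximum likelihood* (NML) distribution [2], whose normalizer is a sum over exponentially many samples. Kontkanen, Wettig, and Myllymäki [3] describe algorithms for evaluating this sum in three model families. All three draw on the multinomial recurrence, Theorem 1 of [3]. We regard that result as the main theorem of [3], and our purpose is to simplify its proof.

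The recurrence has been approached from several directions. In [3, 4], it is obtained by differentiating a generating function built from the tree function. It is also known as an identity for the *tree polynomials* of Knuth and Pittel, which count maps by their number of cycles [5, 6]. A variant for clustering is derived by generating functions in [7]. The first case of the recurrence was later conjectured by Lacasse [8], and it was proved algebraically in [9, 10], by the tree function in [11], and bijectively in [12].

The work closest to ours is that of Chen, Peng, and Yang [12], who decompose triply rooted trees and relate them to maps by following the orbit of a distinguished point. We follow an orbit in the same way. We also borrow the exchange of orderings for permutations from Joyal's proof of Cayley's formula [13], and the interpretation of tree polynomials just mentioned. Our contribution is to apply these ideas directly to the two sides of the recurrence, which turn out to be the same sum. That sum never has to be evaluated, and no trees have to be counted.

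Section 2 defines the NML distribution. Section 3 states the recurrence and compares the new proof with the earlier ones. Sections 4 and 5 treat the other two model families of [3], and Section 6 concludes. The two theorems are proved in the appendix.

## 2. THE NML MODEL

Let $\mathcal M=\{P(\cdot\mid\boldsymbol\theta):\boldsymbol\theta\in\Theta\}$ be a model class for samples $\mathbf x^n=(x_1,\ldots,x_n)$ from a finite set $\mathcal X$, and let $\hat P(\mathbf x^n)=\max_{\boldsymbol\theta}P(\mathbf x^n\mid\boldsymbol\theta)$. The NML distribution and its normalizer are

$$
P_{\mathrm{NML}}(\mathbf x^n\mid\mathcal M)=\frac{\hat P(\mathbf x^n)}{\mathcal C(\mathcal M,n)},
\qquad
\mathcal C(\mathcal M,n)=\sum_{\mathbf y^n\in\mathcal X^n}\hat P(\mathbf y^n). \tag{1}
$$

In all the models below, the observations are independent and identically distributed. We write $[n]=\{1,\ldots,n\}$. Every factor with exponent zero is read as $1$, so that $\mathcal C(\mathcal M,0)=1$.

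## 3. NML FOR MULTINOMIAL MODELS

### 3.1. The model family

The multinomial model class with $K$ values consists of all distributions on $[K]$. If the value $k$ occurs $h_k$ times in $\mathbf x^n$, its maximum likelihood probability is $h_k/n$. The normalizer is therefore

$$
\mathcal C_{\mathrm{MN}}(K,n)
=\sum_{\mathbf x^n\in[K]^n}\prod_{k=1}^K\Big(\frac{h_k}{n}\Big)^{h_k}
=\sum_{h_1+\cdots+h_K=n}\frac{n!}{h_1!\cdots h_K!}\prod_{k=1}^K\Big(\frac{h_k}{n}\Big)^{h_k}. \tag{2}
$$

### 3.2. The linear-time algorithm

**Theorem 1.** *For all integers $K\ge1$ and $n\ge0$,*

$$
\mathcal C_{\mathrm{MN}}(K+2,n)=\mathcal C_{\mathrm{MN}}(K+1,n)+\frac nK\,\mathcal C_{\mathrm{MN}}(K,n). \tag{3}
$$

*Proof.* The complete argument, starting from (2), is in the appendix. □

The idea is that $n^n\mathcal C_{\mathrm{MN}}(K,n)$ counts the maps $[n]\to[n]$ with each cycle given one of $K$ colors. Two additional colors single out two *permuted* sets. A marked point singles out two *ordered* sets, the tail and the cycle of its orbit. The recurrence holds because a set has as many permutations as orderings.

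The algorithm of [3, 4] starts from $\mathcal C_{\mathrm{MN}}(1,n)=1$ and from $\mathcal C_{\mathrm{MN}}(2,n)$, which is a sum of $n+1$ terms. Repeated use of (3) then reaches $\mathcal C_{\mathrm{MN}}(K,n)$ in $\mathcal O(n+K)$ steps altogether.

### 3.3. Comparison with earlier proofs

Each of the earlier routes rests on a separate enumeration result.

The proof in [3, 4] introduces the series $T$ satisfying $T=ze^T$ and takes from the literature the expansion

$$
\frac1{1-T(z)}=\sum_{n\ge0}\frac{n^n}{n!}z^n. \tag{4}
$$

It then identifies the coefficients of the powers of (4), proves a lemma on $T'$, differentiates, and compares coefficients. These steps are short, but (4) itself needs Lagrange inversion or the theory of generating functions for labeled trees. The proof in [11] also starts from (4).

The proof in [9] starts from Hurwitz's multivariate Abel identity [14], which turns (2) into a single sum, and then manipulates such sums. The proof in [10] uses an Abel-type formula for derangement polynomials.

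The bijection in [12] covers $K=1$. It uses Cayley's formula to pass to trees and splits them at a least common ancestor, with four cases. A further convolution argument is needed to reach general $K$.

The proof in the appendix cites no result and treats every $K$ at once. Its only algebra is a final division by $Kn^n$.

## 4. NML FOR THE NAIVE BAYES MODEL

### 4.1. The model family

A naive Bayes model has a class variable with $K_0$ values and $m$ attributes, with $K_1,\ldots,K_m$ values, which are independent given the class. Once the class column is fixed, the sum in (1) factors into one multinomial sum for each attribute and class. With $h_k$ denoting the class frequencies, the normalizer thus satisfies

$$
n^n\mathcal C_{\mathrm{NB}}(K_0,n)=\sum_{\mathbf x^n\in[K_0]^n}\prod_{k=1}^{K_0}g(h_k),
\qquad
g(h)=h^h\prod_{i=1}^m\mathcal C_{\mathrm{MN}}(K_i,h). \tag{5}
$$

### 4.2. The quadratic-time algorithm

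Theorem 1 supplies the values of $g$. Classes are then combined by the following result of [15], which is Theorem 2 of [3].

**Theorem 2.** *For $n\ge0$ and $1\le K^*<K_0$,*

$$
\mathcal C_{\mathrm{NB}}(K_0,n)=\sum_{r_1+r_2=n}\frac{n!}{r_1!\,r_2!}\Big(\frac{r_1}n\Big)^{r_1}\Big(\frac{r_2}n\Big)^{r_2}\mathcal C_{\mathrm{NB}}(K^*,r_1)\,\mathcal C_{\mathrm{NB}}(K_0-K^*,r_2). \tag{6}
$$

*Proof.* The appendix gives the splitting argument of [3], shortened by summing over samples instead of frequencies. □

Applying (6) to all sample sizes up to $n$ involves $\mathcal O(n^2)$ terms.

## 5. NML FOR BAYESIAN FORESTS

### 5.1. The model family

In a Bayesian forest, each variable $X_i$ takes values in $[K_i]$ and has at most one parent $X_{\mathrm{pa}(i)}$. We give each root a dummy parent with a single value, and write $\mathrm{ch}(i)$ for the set of children of $i$.

For a parent column $\mathbf x$ and a child column $\mathbf y$ of the data, let $f_{kl}$ be the number of observations in which they take the values $k$ and $l$, and let $f_k=\sum_l f_{kl}$. The maximized likelihood is the product, over all nodes, of the factors

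$$
Q(\mathbf y\mid\mathbf x)=\prod_{k,l}(f_{kl}/f_k)^{f_{kl}}. \tag{7}
$$

### 5.2. The algorithm

The bottom-up method of [3] can be derived for all nodes at once. Fix the parent column $\mathbf x$ of node $i$. Multiply the factors (7) over the subtree rooted at $i$, sum over all columns of that subtree, and call the result $\mathcal L_i(\mathbf x)$. By distributivity,

$$
\mathcal L_i(\mathbf x)=\sum_{\mathbf y\in[K_i]^n}Q(\mathbf y\mid\mathbf x)\prod_{j\in\mathrm{ch}(i)}\mathcal L_j(\mathbf y). \tag{8}
$$

Reordering the observations leaves (7) unchanged, so $\mathcal L_i(\mathbf x)$ depends only on the frequency vector $\mathbf f=(f_k)$. A nonnegative integer matrix $\mathbf F=(f_{kl})$ with row sums $\mathbf f$ arises from exactly $\prod_k f_k!/\prod_{k,l}f_{kl}!$ columns $\mathbf y$. Writing $\boldsymbol\rho(\mathbf F)$ for its vector of column sums, we obtain

$$
\mathcal L_i(\mathbf f)=\sum_{\mathbf F\text{ with row sums }\mathbf f}\ \frac{\prod_k f_k!}{\prod_{k,l}f_{kl}!}\prod_{k,l}\Big(\frac{f_{kl}}{f_k}\Big)^{f_{kl}}\prod_{j\in\mathrm{ch}(i)}\mathcal L_j(\boldsymbol\rho(\mathbf F)). \tag{9}
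$$

The normalizer is the product of $\mathcal L_i((n))$ over the roots. For fixed numbers of values, the whole table $\mathcal L_i$ requires $\mathcal O(n^{K_iK_{\mathrm{pa}(i)}-1})$ matrices. At a leaf, (9) factors as $\prod_k\mathcal C_{\mathrm{MN}}(K_i,f_k)$, and Theorem 1 applies instead. For a faster algorithm, see [16].

The weights in (9) differ from those printed in equation (47) of [3], which need correction. For a chain of three binary variables and $n=2$, equations (41), (45), (47), and (48) of [3] give $31/2$. Formula (9) gives $41/2$, as does (5) when the middle variable is taken as the class. The correction does not affect the complexity bounds of [3].

## 6. CONCLUSION

We have proved the multinomial NML recurrence by one double count of maps with colored cycles. The count also explains the coefficient $n/K$: there are $n$ ways to mark a point and $K$ ways to color the cycle that its orbit enters. The naive Bayes and forest recursions need only a regrouping of their defining sums. A natural question for further work is whether colored maps also yield short recurrences for these larger families.

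## APPENDIX

## PROOFS OF THEOREMS

### Proof of Theorem 1 (multinomial recursion)

For $n=0$ the claim reads $1=1+0$, so let $n\ge1$. A *$K$-colored map on* $D\subseteq[n]$ is a map $f:D\to[n]$ together with a color from $[K]$ for each of its cycles. Fixed points count as cycles. Let $N_K$ be the number of $K$-colored maps on $[n]$.

For a sample $\mathbf x^n\in[K]^n$, the product $\prod_k h_k^{h_k}$ counts the maps $f:[n]\to[n]$ such that $x_{f(j)}=x_j$ for all $j$. For a given $f$, iteration leads each point into exactly one cycle, so choosing such a sample amounts to choosing a color for each cycle. Hence (2) gives

$$
n^n\,\mathcal C_{\mathrm{MN}}(K,n)=N_K. \tag{A.1}
$$

Below, $(A,B)$ ranges over the pairs of disjoint subsets of $[n]$ with $B\neq\varnothing$, and $w(A,B)$ is the number of $K$-colored maps on $[n]\setminus(A\cup B)$. Suppose $f$ has been defined on $A\cup B$ and sends this set into itself. Then no cycle can meet both the set and its complement, so there are exactly $w(A,B)$ ways to extend $f$ to $[n]$ and color the remaining cycles from $[K]$.

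*Two additional colors.* The difference $N_{K+2}-N_{K+1}$ counts the $(K+2)$-colored maps on $[n]$ that use the color $K+2$. Let $A$ and $B$ be the unions of the cycles colored $K+1$ and $K+2$, respectively. Given these sets, $f$ acts as an arbitrary permutation on each of them, and all other cycles have colors in $[K]$. Thus

$$
N_{K+2}-N_{K+1}=\sum_{(A,B)}|A|!\,|B|!\,w(A,B). \tag{A.2}
$$

*One marked point.* The product $nN_K$ counts the $K$-colored maps on $[n]$ with a marked point $v$. The sequence $v,f(v),f(f(v)),\ldots$, stopped just before its first repetition, has the unique form

$$
a_1,\ldots,a_s,\ b_1,\ldots,b_t,\qquad f(b_t)=b_1,\quad s\ge0,\quad t\ge1.
$$

Let $A=\{a_1,\ldots,a_s\}$ and $B=\{b_1,\ldots,b_t\}$. Given these sets, choosing $v$ and the values of $f$ on $A\cup B$ amounts to choosing an ordering of each set. The only cycle inside $A\cup B$ is $B$, which has $K$ possible colors. Thus

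$$
nN_K=K\sum_{(A,B)}|A|!\,|B|!\,w(A,B). \tag{A.3}
$$

By (A.2) and (A.3), $K(N_{K+2}-N_{K+1})=nN_K$. Dividing by $Kn^n$ and using (A.1) gives (3). □

### Proof of Theorem 2 (naive Bayes recursion)

Group the samples in (5) by the set $R=\{j:x_j\le K^*\}$, and put $r_1=|R|$ and $r_2=n-r_1$. The entries inside and outside $R$ range independently over disjoint sets of $K^*$ and $K_0-K^*$ classes. By (5), the group contributes

$$
r_1^{r_1}\mathcal C_{\mathrm{NB}}(K^*,r_1)\cdot r_2^{r_2}\mathcal C_{\mathrm{NB}}(K_0-K^*,r_2).
$$

There are $n!/(r_1!\,r_2!)$ sets $R$ of size $r_1$. Summing and dividing by $n^n$ gives (6). □
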